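# Removing Barren Plateaus from Arbitrary Parameterized Quantum Circuits without Ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shao, Liu and Wei showed that the barren plateau of any parameterized quantum circuit (PQC) can be removed, with no loss of expressibility, by inserting gadgets that consume fresh ancilla qubits. We ask whether the ancillas are needed. For noiseless circuits with the standard input, we prove that they are not. It is enough to insert further rotations on the same qubits, with all angles independent and uniformly random. For a Pauli observable of any weight, every parameter of the original circuit can thereby be given gradient variance arbitrarily close to the maximum possible value 1/2, all at once. For local Hamiltonians and circuits of bounded connectivity, single-qubit rotations alone give constant gradient variances at any depth. We also find the exact cost of such a modification. If the measured qubit meets $D$ gates and $M\gg D$ single-qubit rotations are inserted, the best variance that can be guaranteed is $\exp[-(\pi^2/4+o(1))D^2/M]$, up to a constant factor. These constructions use slowly tilting axes. If only Pauli rotations may be inserted, the plateau can still be removed from every $n$-qubit circuit with $O(n^2\log n)$ parameters, but not from every circuit of polynomial size.

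## I. Introduction

A variational quantum algorithm minimizes the expectation value of an observable over the states prepared by a PQC [1]. Training usually starts from independent, uniformly random angles. For many deep circuits the gradient at such a point is exponentially small in the number $n$ of qubits. This is the barren plateau phenomenon [2,3].

Known remedies are mostly of three kinds. One can restrict the circuit, for example to low depth [4] or to free fermions [5]. One can abandon the uniform distribution of the angles [6–8]. Finally, one can add non-unitary operations that supply fresh qubits [9–11].

The modified PQC (MPQC) of Chen, Shao, Liu and Wei [12] is a remedy of the third kind that applies to an arbitrary circuit. Each of its $n$ gadgets prepares an ancilla with a single-qubit gate and couples it to the system by three rotations. The MPQC has two notable properties. It equals the original circuit when the new angles are zero, and for local observables its loss has inverse-polynomial variance when all angles are uniform. Further ancillas provably activate $O(\log n)$ parameters that lie before the gadgets. Shirgure, Kökcü and Niu [13] later showed that a constant number of gadget layers leaves many parameters of a scrambling circuit untrainable.

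In the proof of Ref. [12], the observable escapes onto the ancillas, where the original circuit cannot scramble it. Without ancillas there is no such place, and additional random gates would seem only to scramble faster. This leads to our question: *can both properties be obtained by inserting uniformly random rotations on the original qubits alone?*

We show that they can, and that the resulting gradient bounds are stronger. The table summarizes the results for input $|0^n\rangle$ and a circuit with $m$ parameters.

| Inserted gates | Ancillas | Conditions | Gradient variance |
|---|---|---|---|
| Gadgets [12] | at least $n$ | local observable | $1/\mathrm{poly}(n)$, in the last layers and for $O(\log n)$ activated parameters |
| Tilted rotations (Theorem 1) | 0 | any Pauli observable | $1/2-\epsilon$, for all $m$ parameters |
| Single-qubit rotations (Theorem 2) | 0 | local terms on every qubit, bounded connectivity | $\Omega(1)$, for all $m$ parameters |
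| Pauli rotations (Theorem 4) | 0 | any Pauli observable, $m=O(n^2\log n)$ | $1/\mathrm{poly}(n)$, for all $m$ parameters |

Theorem 3 determines how many single-qubit rotations are needed. Theorem 5 shows that the last row cannot be extended to all polynomial $m$.

Theorems 1–3 rest on a known mechanism. A rotation by a random angle acts on average as a measurement, and a slowly turning measurement drags a state along by the quantum Zeno effect [14]. Boixo, Knill and Somma used such random rotations to follow a path of eigenstates [15]. To our knowledge, the mechanism has not been used to modify a given PQC, and the bounds below are new.

## II. Extensions of parameterized quantum circuits

An *axis* is a Hermitian operator $G$ with $G^2=I$, and $R_G(\theta)=e^{-\mathrm i\theta G/2}$ is the rotation about it. As in Ref. [12], a PQC is a sequence of Clifford gates and rotations about non-identity Pauli words, with separate parameters $\theta_1,\dots,\theta_m$. The observable is $O=\sum_\alpha c_\alpha P_\alpha$, where the $P_\alpha$ are distinct non-identity Pauli words. We write $c_*P_*$ for a term whose coefficient has the largest modulus.

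An *extension* of a PQC is obtained by inserting rotations between its gates. They act on the same $n$ qubits, and each has its own new parameter. Setting the new parameters to zero restores the original unitary, so expressibility is preserved in the sense of Ref. [12]. For an extension $U$ with input $\rho$, the loss is
$$L=\mathrm{tr}(OU\rho U^\dagger).$$
All variances are taken with every parameter, old and new, independent and uniform on $[0,2\pi)$. We write $\partial_j=\partial/\partial\theta_j$.

Our replacement for the gadget is a *drag*. Let $A$ and $B$ be anticommuting axes, and put
$$G(s)=\cos s\,A+\sin s\,B .$$
For $0\le\beta\le\pi/2$, the $N$-step drag from $A$ to $G(\beta)$ consists of rotations about
$$G(0),\ G(\beta/N),\ \dots,\ G((N-1)\beta/N),$$
applied in this order. When $A$ and $B$ are Pauli words, each of these is a Pauli rotation conjugated by Clifford gates and a fixed single-qubit gate.

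For large $N$ and most values of its angles, a drag is close to a rotation about $A$ followed by a fixed unitary that turns $A$ into $G(\beta)$. A drag therefore changes the frame almost deterministically at a random point, although it is the identity at zero.

## III. Absence of barren plateaus without ancillas

Call $\rho$ *polarized* if $\mathrm{tr}(\rho Q)=\pm1$ for a known non-identity Pauli word $Q$. The state $|0^n\rangle$ is polarized, and so is any state with one specified qubit in $|0\rangle$. Some assumption on the input is unavoidable, since the maximally mixed state gives $L=0$ for every unitary circuit.

**Theorem 1.** *Consider any PQC with $m\ge1$ parameters, any observable and a polarized input. For every $0<\epsilon<1/2$ there is an extension with $O(m^2/\epsilon^2+n)$ inserted rotations such that*
$$\operatorname{Var}[L]\ \ge\ \operatorname{Var}[\partial_jL]\ \ge\ \left(\tfrac12-\epsilon\right)c_*^2\qquad\text{for all } j=1,\dots,m .$$
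*Each inserted axis is a real combination of at most two Pauli words, and the extension can be computed in time $\mathrm{poly}(n,m,1/\epsilon)$.*

The proof is in Appendix B. If $O$ is a single Pauli word, no gradient variance can exceed $1/2$, so the constant is optimal. The theorem needs no locality or light-cone condition, and no separate activation step.

The construction drags the axis of each original rotation to the axis of the next one. In the moving frame, all the original rotations then share one axis. Their angles add, and $\langle P_*\rangle$ is close to the cosine of a sum that contains every $\theta_j$.

## IV. Strategy using only single-qubit gates

The axes in Theorem 1 may act on many qubits. For local observables, no entangling gate has to be added.

In this section, Clifford gates are written as products of single-qubit gates, CZ gates and CNOT gates. Let $D$ be the largest number of gates acting on one qubit. Let $\Delta$ be the largest number of other qubits with which one qubit shares a gate.

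**Theorem 2.** *Let the input be a known pure product state, let each $P_\alpha$ act on at most $k$ qubits, and put $r=k+\Delta$. There is an extension by $O(r^2D^2)$ single-qubit rotations per qubit such that*
$$\operatorname{Var}[L]\ge\frac{1}{25\cdot4^k\,r}\sum_\alpha c_\alpha^2,\qquad \operatorname{Var}[\partial_jL]\ge\frac{1}{25\cdot4^k\,r}\sum_{\alpha\sim j}c_\alpha^2\quad\text{for all } j.$$
*Here $\alpha\sim j$ means that $P_\alpha$ and the gate containing $\theta_j$ act on a common qubit.*

The proof is in Appendix C. For a nearest-neighbour circuit and a Hamiltonian such as the transverse-field Ising model, every original parameter has gradient variance bounded below independently of $n$ and $D$. Arbitrary connectivity costs only a factor $O(n)$. Moreover, consecutive single-qubit rotations can be multiplied classically. The device therefore executes just one extra single-qubit gate in each gap of each wire.

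The number of new parameters grows quadratically with the depth. The next theorem shows that this growth is necessary, and that drags achieve the best constant in the exponent.

**Theorem 3.** *Consider PQCs with input $|0^n\rangle$, observable $Z_1$, and $D\ge2$ gates acting on qubit 1.*

- *For every $N\ge1$, each such PQC has an extension by $M=N(D+1)+1$ single-qubit rotations with*
$$\operatorname{Var}[L]\ge\tfrac12\cos^{2N(D+1)}\!\left(\frac{\pi}{2N}\right).$$
- *For every $M$, there is such a PQC, made of two-qubit gates on $O(D(M+D))$ qubits, for which every extension by at most $M$ single-qubit rotations has*
$$\operatorname{Var}[L]\le4\exp\!\left(-\frac{\pi^2(D-1)^2}{4(M+8D)}\right).$$

The proof is in Appendix D. The upper bound allows any axes, on any qubits, at any positions. As $D$ and $M/D$ tend to infinity, both bounds take the form
$$\Theta(1)\cdot\exp\!\left[-\left(\frac{\pi^2}{4}+o(1)\right)\frac{D^2}{M}\right].$$
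In particular, $\Theta(D^2)$ single-qubit rotations are necessary and sufficient to guarantee constant variance.

## V. Extensions by Pauli rotations

A tilted axis requires a fixed non-Clifford gate. We now forbid these gates as well. A *Pauli extension* is an extension whose inserted axes are all Pauli words, so it is itself a PQC of the original kind.

Two Pauli axes cannot be at a small nonzero angle, and drags are no longer available. However, a large anticommuting family of Pauli words can imitate one.

**Theorem 4.** *Let $n\ge6$ and $W=\lfloor n/3\rfloor$. Consider any PQC with $m\ge1$ parameters, any observable and a polarized input. There is a Pauli extension with $O(nm)$ inserted rotations, computable in polynomial time, such that*
$$\operatorname{Var}[L]\ \ge\ \operatorname{Var}[\partial_jL]\ \ge\ \frac{c_*^2}{2^{14}W^4}\cos^{2m}\!\left(\frac{\pi}{2W}\right)\qquad\text{for all } j .$$

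The proof is in Appendix E. The bound is $\Omega(c_*^2n^{-4})\,e^{-O(m/n^2)}$, which is $c_*^2/\mathrm{poly}(n)$ whenever $m=O(n^2\log n)$. This range contains all circuits of depth $O(n\log n)$, including the linear-depth thermal-state ansatz studied numerically in Ref. [12].

The construction stores the observable on a ladder of $W$ anticommuting Pauli words that commute with the next original gate. These words behave as Majorana operators, whose span is preserved by free-fermion rotations [5]. Here the ladder must also move. At each stage a new word is raised to the top by pairwise averaging, as in a countercurrent exchanger, and the bottom word is dropped. (Pairwise averaging is studied in its own right in Ref. [16].) The weight retained per stage is exactly $\cos^2(\pi/2W)$ in the slowest mode, as for a Zeno step of angle $\pi/2W$.

On $n$ qubits at most $2n+1$ Pauli words anticommute pairwise, so this angle cannot be made arbitrarily small. No other Pauli extension works at all sizes either.

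**Theorem 5.** *There is a constant $C$ with the following property. Let $n\ge2$, and let a PQC repeat at least $n^C$ times a block of rotations about all $X_q$, $Z_q$ and $Z_qZ_{q+1}$. For every Pauli extension, of any size, every input and every non-identity Pauli observable, $\operatorname{Var}[L]\le2^{1-n}$.*

The proof is in Appendix F. A single ancilla in $|0\rangle$ lifts this obstruction. With probability $1/4$, two Pauli rotations at the output send the observable to the $Z$ operator of the ancilla, and this gives $\operatorname{Var}[L]\ge1/4$. That is the mechanism of Ref. [12]. Hence a method of insertion that works for all circuits needs an ancilla or a non-Pauli axis, and either one is enough.

## VI. Conclusions and Discussions

For noiseless circuits with the standard input, the ancillas of an MPQC are unnecessary. Rotations on the original qubits preserve expressibility and give every original parameter a large gradient under uniform initialization. Ancillas keep two advantages. The results of Ref. [12] hold for arbitrary inputs, and they tolerate noise, whereas local depolarizing noise flattens every sufficiently deep unitary circuit [17].

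Our theorems concern gradients at initialization. They do not show that training converges, and they make no claim of classical hardness. At a random point, the extensions in Theorems 1 and 2 behave like simple commuting circuits. The extension in Theorem 2 can also be read as a structured initialization of a circuit with general single-qubit gates. Since any circuit can be modified in this way, containing the original circuit and having large gradient variances do not by themselves show that an ansatz has improved.

We have not determined the largest size up to which Pauli extensions always succeed. Theorems 4 and 5 place it between $n^2\log n$ and a fixed power of $n$.

# Supplemental Material

## Appendix A: Technical preliminaries

### 1. Elementary facts and two reductions

For a function $f$ of the parameters, write $\|f\|=(\mathbb Ef^2)^{1/2}$. Expectation values, and their differences, have the form $a+b\cos\theta+c\sin\theta$ in each parameter. For such functions,
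$$\operatorname{Var}[\partial_jf]=\|\partial_jf\|^2\le\operatorname{Var}[f]\le\|f\|^2. \tag{A1}$$
If $|f|\le1$, then $b^2+c^2\le1$ and so $\|\partial_jf\|^2\le1/2$.

We identify Pauli words, up to phase, with vectors in $V=\mathbb F_2^{2n}$. The symplectic form $[u,v]$ is 1 if $u$ and $v$ anticommute and 0 otherwise. For any two nonzero vectors there is a vector that anticommutes with both, because $V$ is not a union of two proper subspaces.

The proofs of Theorems 1 and 4 use two reductions.

*Removing the Clifford gates.* Commute all Clifford gates to the input and absorb them into $\rho$. The PQC becomes $R_{P_m}(\theta_m)\cdots R_{P_1}(\theta_1)$ with signed Pauli words $P_j$, and $\mathrm{tr}(\rho Q)=1$ for a signed non-identity Pauli word $Q$. An extension of this circuit gives an extension of the original one after each inserted axis is conjugated by a Clifford unitary.

*Isolating one term.* At the very end of the circuit, append rotations about a basis of the hyperplane $\{v:[v,P_*]=0\}$. Averaging over these $2n-1$ angles fixes $P_*$ and annihilates every other non-identity Pauli word. By Jensen's inequality,
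$$\|\partial_jL\|\ge|c_*|\,\|\partial_j\langle P_*\rangle\|,$$
where $\langle P_*\rangle$ is evaluated before the appended rotations. It therefore suffices to treat $O=P_*$.

### 2. Drags and ideal drags

For anticommuting axes $A$ and $B$, the operator
$$K(s)=e^{sBA/2}=\cos(s/2)\,I+\sin(s/2)\,BA$$
is unitary and satisfies $K(s)AK(s)^\dagger=G(s)$. With $\delta=\beta/N$, the drag with angles $\phi_1,\dots,\phi_N$ therefore equals
$$\mathcal D=K(\beta)\,K(-\delta)R_A(\phi_N)\cdots K(-\delta)R_A(\phi_1).$$
Deleting the factors $K(-\delta)$ gives the *ideal drag*
$$\mathcal D'=K(\beta)\,R_A(\phi_1+\dots+\phi_N).$$

**Lemma A.1.** *Let $U'$ be obtained from an extension $U$ by replacing $J$ of its $N$-step drags with ideal drags. For every input and every Pauli word $P$,*
$$\big\|\langle P\rangle_U-\langle P\rangle_{U'}\big\|\le\frac\pi2\sqrt{\frac JN}.$$
*The same bound holds for each partial derivative of the difference.*

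*Proof.* Since $BA$ anticommutes with $A$,
$$\mathbb E_\phi\,R_A(-\phi)K(-\delta)R_A(\phi)=\cos(\delta/2)\,I .$$
Averaging over $\phi_N,\dots,\phi_1$ in turn gives $\mathbb E\,\mathcal D'^\dagger\mathcal D=\cos^N(\delta/2)\,I$.

Now evaluate $\mathbb E\,U'^\dagger U$ from the middle outward. Gates common to $U$ and $U'$ cancel, and each replaced drag contributes a scalar. Hence $\mathbb E\,U'^\dagger U=\mu I$, where
$$\mu\ge\cos^{JN}\!\left(\frac{\pi}{4N}\right)\ge1-\frac{\pi^2J}{32N}.$$
In the Frobenius norm, it follows that
$$\mathbb E\,\|(U-U')\rho^{1/2}\|_F^2=2-2\mu\le\frac{\pi^2J}{16N}.$$
By Cauchy–Schwarz, $|\langle P\rangle_U-\langle P\rangle_{U'}|\le2\|(U-U')\rho^{1/2}\|_F$. This proves the first claim. The second follows from (A1). ∎

### 3. Pauli paths as a random walk

The next lemma is the standard Pauli path formula; see, for example, Ref. [12].

**Lemma A.2.** *Let a circuit consist of Pauli rotations with generators $h_1,\dots,h_\ell$, listed from output to input. For a Pauli word $P$, define*
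$$v_0=P,\qquad v_t=v_{t-1}+b_t\,[v_{t-1},h_t]\,h_t,$$
*where the $b_t$ are independent fair bits. Then*
$$\|\langle P\rangle\|^2=\mathbb E\,\mathrm{tr}(\rho v_\ell)^2,\qquad \|\partial_t\langle P\rangle\|^2=\mathbb E\big[\mathbf 1_{[v_{t-1},h_t]=1}\,\mathrm{tr}(\rho v_\ell)^2\big],$$
*where $\partial_t$ differentiates the angle of $h_t$.*

*Proof.* In the Heisenberg picture, a rotation about $h$ fixes a word $v$ that commutes with $h$. It sends an anticommuting word to $\cos\theta\,v\pm\sin\theta\,(v+h)$. Expand $\langle P\rangle$ as a sum over the resulting paths.

At the first gate where two paths differ, one receives a cosine and the other a sine. Their contributions are therefore orthogonal, both before and after differentiation. Each sine or cosine has mean square $1/2$. Finally, $\partial_t$ removes exactly the paths that commute with $h_t$ on reaching it. ∎

Every path contributes a nonnegative amount, so lower bounds may keep any subset of the paths.

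## Appendix B: Proof of Theorem 1

Apply the reductions of Appendix A.1.

Given signed non-identity Pauli words $A$ and $A'$, choose a Pauli word $B$ that anticommutes with both. A *transfer* from $A$ to $A'$ is a drag from $A$ to $B$ followed by a drag from $B$ to $A'$. Both drags have $\beta=\pi/2$, for which $K(\beta)$ is a Clifford unitary. The ideal transfer is
$$K_2R_B(\Phi_2)\,K_1R_A(\Phi_1)=K_2K_1\,R_A(\Phi_1+\Phi_2), \tag{B1}$$
where $\Phi_1$ and $\Phi_2$ are the sums of the angles in the two drags. Conjugation by the Clifford unitary $K_2K_1$ takes $A$ to $A'$.

Choose a Pauli word $P_0$ that anticommutes with $Q$. For $j=1,\dots,m$, insert a transfer from $P_{j-1}$ to $P_j$ immediately before $R_{P_j}(\theta_j)$. By (B1) and induction on $j$, the ideal version of this circuit is
$$F\,R_{P_0}(\Theta).$$
Here $F$ is a fixed Clifford unitary, and $\Theta$ is the sum of $\theta_1,\dots,\theta_m$ and all angles inserted so far. Append one more transfer, from $FQF^\dagger$ to $P_*$. Call the resulting extension $U$ and its ideal version $U'$.

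Propagate $P_*$ backward through $U'$. The last transfer turns it into $FQF^\dagger$, and $F$ turns that into $Q$. The rotation $R_{P_0}(\Theta)$ then gives $\cos\Theta\,Q+\sin\Theta\,\mathrm iP_0Q$. The word $\mathrm iP_0Q$ anticommutes with $Q$, so its expectation in $\rho$ vanishes. Thus
$$\langle P_*\rangle_{U'}=\cos\Theta,\qquad \|\partial_j\langle P_*\rangle_{U'}\|=\frac1{\sqrt2}\quad\text{for every } j.$$

There are $J=2m+2$ drags. Take $N=\lceil10(m+1)/\epsilon^2\rceil$, so that the error in Lemma A.1 is at most $\epsilon/\sqrt2$. Then
$$\|\partial_j\langle P_*\rangle_U\|^2\ge\frac{(1-\epsilon)^2}{2}\ge\frac12-\epsilon .$$
Together with (A1), this proves the inequalities. The number of inserted rotations is $JN+2n-1$, and all axes are found by linear algebra over $\mathbb F_2$ with tracking of signs. ∎

## Appendix C: Proof of Theorem 2

### 1. Construction

On each qubit that it touches, every gate of the PQC commutes with some single-qubit axis. For a Pauli rotation this axis is the corresponding letter of the generator. For CZ it is $Z$, and for CNOT it is $Z$ on the control and $X$ on the target. For a single-qubit gate it is the gate's own axis.

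Let $A_{q,1},\dots,A_{q,D_q}$ be these axes along qubit $q$, in time order, and put $A_{q,D_q+1}=Z$. Choose an initial axis $A_{q,0}$ whose measurement on the input qubit gives $-1$ with probability
$$p=\frac1{4r}.$$
Change the signs of $A_{q,1},A_{q,2},\dots$ in turn so that consecutive axes make an angle of at most $\pi/2$ on the Bloch sphere.

In each gap of the wire, insert a drag from $A_{q,l}$ to $A_{q,l+1}$ with $N=250r^2(D+1)$ steps. Finally, append $R_X(\xi_q)$ and then $R_Y(\zeta_q)$ to each qubit.

### 2. Separating the terms

The last two layers make the terms of $O$ orthogonal, a device taken from Ref. [18]. In the Heisenberg picture they act on one qubit by $I\mapsto I$ and
$$\begin{aligned}
X&\mapsto\cos\zeta\,X\pm\sin\zeta\sin\xi\,Y\pm\sin\zeta\cos\xi\,Z,\\
Y&\mapsto\cos\xi\,Y\pm\sin\xi\,Z,\\
Z&\mapsto\pm\sin\zeta\,X\pm\cos\zeta\sin\xi\,Y+\cos\zeta\cos\xi\,Z .
\end{aligned}$$
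The nine coefficient functions, including the constant 1, are mutually orthogonal. Hence
$$L=\sum_{\alpha,P}c_\alpha\,u_{\alpha P}(\xi,\zeta)\,\langle P\rangle,$$
where $\langle P\rangle$ is evaluated before these layers and the $u_{\alpha P}$ are mutually orthogonal with mean zero. It follows that
$$\operatorname{Var}[L]=\sum_{\alpha,P}c_\alpha^2\|u_{\alpha P}\|^2\|\langle P\rangle\|^2,\qquad \|\partial_jL\|^2=\sum_{\alpha,P}c_\alpha^2\|u_{\alpha P}\|^2\|\partial_j\langle P\rangle\|^2. \tag{C1}$$

Fix $\alpha$, let $S$ be the support of $P_\alpha$, and fix $q\in S$. Put
$$P=Y_q\prod_{q'\in S\setminus\{q\}}Z_{q'} .$$
Then $\|u_{\alpha P}\|^2\ge4^{-k}$. We will show that
$$\|\partial_\theta\langle P\rangle\|^2\ge\frac1{25r} \tag{C2}$$
for the parameter $\theta$ of any original rotation or drag rotation that acts on $q$. By (A1), the same lower bound then holds for $\|\langle P\rangle\|^2$. Substituting these bounds into (C1) proves the theorem.

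### 3. Proof of Eq. (C2)

Let $\Lambda$ consist of $S$ and the qubits that share a gate with $q$, so $|\Lambda|\le r$. Form $U'$ by replacing only the drags on $\Lambda$ with ideal drags. There are at most $r(D+1)$ of them. By Lemma A.1, this changes $\partial_\theta\langle P\rangle$ in norm by at most
$$\frac{\pi}{2\sqrt{250r}}<\frac{0.1}{\sqrt r}. \tag{C3}$$

We now pass to a moving frame. On each wire, choose a single-qubit unitary $F_0$ with $F_0ZF_0^\dagger=A_0$, and define $F_{l+1}=K_lF_l$, where $K_l$ is the fixed unitary $K(\beta)$ of the next drag. Then $F_lZF_l^\dagger=A_l$ for all $l$, and the ideal drag equals $F_{l+1}R_Z(\sum\phi)F_l^\dagger$.

In this frame every original gate commutes with $Z$ on each of its qubits, so it is diagonal. An original Pauli rotation becomes a rotation about a signed product of $Z$ operators with the same support. The ideal drags become $Z$ rotations, and the remaining drags are single-qubit gates outside $\Lambda$. Since the final axes are $\pm Z$, the observable $P$ takes the form
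$$\sum_z\left(e^{\mathrm i\psi_z}|0\rangle\langle1|_q+e^{-\mathrm i\psi_z}|1\rangle\langle0|_q\right)\otimes|z\rangle\langle z|, \tag{C4}$$
where $z$ runs over the bit strings on $\Lambda\setminus\{q\}$.

Backward propagation preserves this form. Gates outside $\Lambda$, and diagonal gates that do not touch $q$, commute with (C4). A diagonal gate that touches $q$ is supported in $\Lambda$ and only shifts the phases $\psi_z$. A rotation by $\theta$ that touches $q$ shifts each $\psi_z$ by $\pm\theta$.

In the moving frame the input is a pure product state, and each of its bits equals 1 with probability $p$. Absorbing a constant phase into $\psi_z$, we obtain
$$\langle P\rangle_{U'}=2\sqrt{p(1-p)}\sum_z\Pr(z)\cos\psi_z .$$
Each function $\partial_\theta\cos\psi_z$ has norm $1/\sqrt2$. The all-zero string has probability at least $1-rp=3/4$. The triangle inequality therefore gives
$$\|\partial_\theta\langle P\rangle_{U'}\|\ge2\sqrt{p(1-p)}\cdot\frac{3/4-1/4}{\sqrt2}\ge\sqrt{\frac3{32r}}>\frac{0.3}{\sqrt r}.$$
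Subtracting (C3) proves (C2). ∎

## Appendix D: Proof of Theorem 3

### 1. Lower bound

Use the drags of Appendix C.1 on qubit 1 only, with $N$ steps each and with initial axis $A_0=Z$.

Averaging over a single-qubit rotation projects Bloch vectors onto its axis. In the averaged Heisenberg picture, a drag therefore sends $A_{l+1}$ to $\cos^N(\beta/N)\,A_l$. The operator $A_l$ commutes with the original gate just before that drag. Hence
$$|\mathbb E\langle Z_1\rangle|\ge\cos^{N(D+1)}\!\left(\frac{\pi}{2N}\right).$$
Append one rotation $R_X(\xi)$ to qubit 1. Then $L=\cos\xi\,\langle Z_1\rangle\pm\sin\xi\,\langle Y_1\rangle$, and
$$\operatorname{Var}[L]\ge\tfrac12\|\langle Z_1\rangle\|^2\ge\tfrac12\left(\mathbb E\langle Z_1\rangle\right)^2 .$$

### 2. The circuit for the upper bound

For $t=1,\dots,D$, take a separate control qubit $h=h_t$ and subject it to $M+4D$ rounds. A round applies $R_{X_hX_u}(\theta)$ and then $R_{Z_hX_{u'}}(\theta')$, where $u$ and $u'$ are qubits used by no other original gate. After its rounds, $h_t$ controls a gate on qubit 1: a CZ if $t$ is odd, and a CNOT if $t$ is even. The circuit has $1+D(1+2M+8D)$ qubits.

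Fix an extension by at most $M$ single-qubit rotations. Call a round *clean* if no inserted gate acts on $u$, on $u'$, or on $h$ between the two gates of the round. An inserted gate spoils at most one round, so each control qubit has at least $4D$ clean rounds.

Each gate of a round acts on the reduced state of $h$ as a mixture of unitaries. Indeed, the partner qubit is uncorrelated with $h$ beforehand, and the gate is diagonal in the partner's $X$ basis. Thus the Bloch vector of $h$ never gets longer. A clean round multiplies it by
$$\mathrm{diag}(\cos\theta',\ \cos\theta\cos\theta',\ \cos\theta),$$
which at least halves its mean squared length. The Bloch vector $b_t$ of $h_t$, just before the controlled gate, therefore satisfies $\mathbb E|b_t|^2\le2^{-4D}$.

Let $e_t$ be the unit vector along $z$ for odd $t$ and along $x$ for even $t$, and let $E_t$ be the projection onto $e_t$. The control $h_t$ is uncorrelated with qubit 1 before they interact. Their gate therefore acts on the Bloch vector of qubit 1 by the contraction $E_t+b_{t,z}(I-E_t)$.

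Let $L_0$ be the loss obtained by replacing each of these contractions with $E_t$. Telescoping gives $|L-L_0|\le\sum_t|b_t|$, and so
$$\|L\|\le\|L_0\|+D\,4^{-D}. \tag{D1}$$

Let $\mathcal O_t\in\mathrm{SO}(3)$ be the product of the $N_t$ rotations inserted on qubit 1 between its gates $t$ and $t+1$. These products are independent, and hence
$$\|L_0\|^2\le\prod_{t=1}^{D-1}f_t,\qquad f_t=\mathbb E\,(e_{t+1}\cdot\mathcal O_te_t)^2. \tag{D2}$$

### 3. The cost of a quarter turn

Let $\mathsf P(x)=(3x^2-1)/2$ be the second Legendre polynomial. For a uniformly random rotation $\mathcal O$ about a unit vector $a$, and unit vectors $u$ and $v$, the addition theorem gives
$$\mathbb E\,\mathsf P(u\cdot\mathcal Ov)=\mathsf P(u\cdot a)\,\mathsf P(a\cdot v).$$
Iterating this identity yields
$$f_t=\frac13+\frac23\prod_{s=0}^{N_t}\mathsf P(\cos\delta_s).$$
Here $\delta_s\in[0,\pi/2]$ are the angles between consecutive lines in the list formed by $e_t$, the inserted axes and $e_{t+1}$. Since $e_t\perp e_{t+1}$, we have $\sum_s\delta_s\ge\pi/2$.

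If some factor is negative, the product has modulus at most $1/2$. Otherwise we use
$$\mathsf P(\cos\delta)\le\cos^3\delta\le e^{-3\delta^2/2},$$
where the first inequality follows from $x^3-\mathsf P(x)=(x-1)^2(x+\tfrac12)$. By Cauchy–Schwarz, the product is then at most $e^{-y}\le1/(1+y)$, with $y=3\pi^2/(8(N_t+1))$. In either case,
$$1-f_t\ge\min\left\{\frac13,\ \frac{\pi^2/4}{N_t+1+3\pi^2/8}\right\}\ge\frac{\pi^2}{4(N_t+8)} .$$

Since $\sum_tN_t\le M$, Cauchy–Schwarz and (D2) give
$$\|L_0\|^2\le\exp\!\left(-\frac{\pi^2(D-1)^2}{4(M+8D)}\right).$$
The square root of the right-hand side is at least $e^{-\pi^2D/64}$, which exceeds $D4^{-D}$. The upper bound now follows from (D1). ∎

## Appendix E: Proof of Theorem 4

Apply the reductions of Appendix A.1 and use the walk of Lemma A.2. All generators are listed from output to input. Denote the original ones by $g_1,\dots,g_m$, and put $g_t=0$ for other $t$.

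We repeatedly use one observation. In a pairwise anticommuting family containing $x$ and $y$, the generator $x+y$ exchanges $x$ and $y$ with probability $1/2$ and fixes every other member.

### 1. Choice of the ladders

**Lemma A.3.** *There are $\gamma_1,\dots,\gamma_{m+W}\in V$ such that*

(a) *$[\gamma_s,\gamma_{s'}]=1$ whenever $0<|s-s'|\le W$;*

(b) *$[\gamma_s,g_t]=0$ whenever $t<s\le t+W$;*

(c) *$\gamma_s$ is outside the span of the $\gamma_{s'}$ with $s-W<s'<s$ and the $g_t$ with $|t-s|\le W$.*

*Proof.* Choose the vectors in order. Conditions (a) and (b) impose at most $2W$ linear equations on $\gamma_s$. They involve the $\gamma_{s'}$ and $g_t$ with indices in $[s-W,s-1]$.

These $\gamma_{s'}$ are linearly independent modulo these $g_t$. Otherwise, the $\gamma_{s'}$ of largest index in a dependence would violate (c). The equations are therefore consistent and have at least $2^{2n-2W}$ solutions. Condition (c) excludes at most $2^{3W}$ vectors. Since $5W<2n$, a valid choice exists, and linear algebra finds one. ∎

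Put $w=W-1$. For $0\le t\le m$, let $\Gamma_t$ be the *ladder* whose rung $l$ is $\gamma_{t+1+l}$, for $l=0,\dots,w$. All rungs of $\Gamma_t$ commute with $g_t$.

For $t\ge1$, condition (c) shows that $g_t$ and the rungs of $\Gamma_t$ are linearly independent. Choose a word $u_t$ that anticommutes with all of them.

### 2. Construction

The extension consists of an entrance, $m$ stages and an exit.

*Entrance.* Choose $y$ anticommuting with both $P_*$ and $\gamma_1$. The generators $P_*+y$ and $y+\gamma_1$ take the walk to $\gamma_1$ with probability at least $1/4$. Next, pair occupied rungs of $\Gamma_0$ with unoccupied ones, apply the corresponding generators, and repeat. After $\lceil\log_2W\rceil$ such doublings, each rung has probability at least $1/(8W)$.

*Stage $t$.* Apply the sweep
$$\gamma_{t+W}+\gamma_t,\quad\gamma_{t+W}+\gamma_{t+1},\quad\dots,\quad\gamma_{t+W}+\gamma_{t+w},$$
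followed by
$$\gamma_{t+1}+u_t,\quad g_t,\quad\gamma_{t+1}+u_t .$$
The last three generators fix rungs $1,\dots,w$ of $\Gamma_t$.

*Exit.* Build an entrance from $Q$ to $\Gamma_m$ and reverse its order. Each step of the walk has a symmetric transition matrix. The exit therefore takes every rung of $\Gamma_m$ to $Q$ with probability at least $1/(8W)$.

In total, $O(nm)$ rotations are inserted.

### 3. Motion on the ladder

Suppose the walk is on rung $l$ of $\Gamma_{t-1}$, which is $\gamma_{t+l}$. During the sweep it stays there with probability $1/2$, and otherwise it moves to $\gamma_{t+W}$. Each later generator of the sweep moves it off $\gamma_{t+W}$ with probability $1/2$. It therefore ends the sweep on rung
$$\min\{l-1+\kappa,\ w\}\ \text{ of }\Gamma_t,\qquad \Pr(\kappa=s)=2^{-s-1}\quad(s\ge0), \tag{E1}$$
where rung $-1$ means that it has left the ladder.

Let $T$ be the matrix of these transition probabilities among rungs $1,\dots,w$. Put
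$$\omega=\frac{\pi}{2W},\qquad\lambda=\cos^2\omega .$$

**Lemma A.4.** *The vectors*
$$x_l=\cos^l\omega\,\sin((l+1)\omega),\qquad y_l=\frac{\sin(l\omega)}{\cos^l\omega}\qquad(1\le l\le w)$$
*satisfy $xT=\lambda x$ and $Ty=\lambda y$. Moreover, $\frac1{2W}\le x_l\le1$ and $\frac1W\le y_l\le2$.*

*Proof.* We use $\sin((w+1)\omega)=1$ and $\sin(w\omega)=\cos\omega$.

Place mass $x_l$ on each rung $l\ge1$. Let $a_l$ be the mass on $\gamma_{t+W}$ after it has been averaged with rung $l$. Then $a_0=0$ and $a_l=(a_{l-1}+x_l)/2$. The solution is $a_l=\cos^{l+1}\omega\,\sin(l\omega)$. For $l<w$, the new rung $l$ carries mass $a_{l+1}=\lambda x_l$. The new rung $w$ carries mass $a_w=\lambda x_w$. Hence $xT=\lambda x$.

For the second identity, put $z=1+\mathrm i\tan\omega$, and extend $y_l=\operatorname{Im}z^l$ to all $l\ge0$. Then $y_0=0$. Since $|z|<2$, we have $\mathbb Ez^\kappa=1/(2-z)=1/\bar z$. Consequently
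$$\mathbb E\,y_{l-1+\kappa}=\lambda y_l,\qquad \mathbb E\,y_{w+\kappa}=\operatorname{Im}(z^w/\bar z)=\cos^{1-w}\omega=y_w .$$
The geometric distribution is memoryless. The second equation therefore shows that the cap at $w$ in (E1) does not change the first expectation. Hence $Ty=\lambda y$.

The bounds follow from $\sin\omega\ge1/W$ and $\cos^w\omega\ge1-w\omega^2/2\ge1/2$. ∎

### 4. Lower bound on the gradient variance

Fix $t<m$. We keep the paths that make the following moves.

1. The walk reaches rung 1 of $\Gamma_{t-1}$. The distribution after the entrance dominates $x/(8W)$, so this has probability at least $\lambda^{t-1}x_1/(8W)\ge\lambda^{t-1}/(16W^2)$.
2. In stage $t$ it drops to rung 0, moves to $u_t$, stays there at $g_t$, and returns to rung 0. This has probability $1/16$. The walk anticommutes with $g_t$ on reaching it.
3. In stage $t+1$ it climbs to some rung $l\ge1$. By (E1), this has probability $1/4$.
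4. It remains on rungs $1,\dots,w$ through stage $m$. This has probability at least $\lambda^{m-t-1}y_l/\max_{l'}y_{l'}\ge\lambda^{m-t-1}/(2W)$.
5. It exits to $Q$. This has probability at least $1/(8W)$.

For $t=m$, omit moves 3 and 4. In both cases, the product of the probabilities is at least $\lambda^m/(2^{14}W^4)$. Since $\mathrm{tr}(\rho Q)^2=1$, Lemma A.2 and (A1) complete the proof. ∎

## Appendix F: Proof of Theorem 5

For nonzero $h\in V$, let $\tau_h(v)=v+[v,h]h$ be the corresponding transvection in $\mathrm{Sp}=\mathrm{Sp}(2n,\mathbb F_2)$. We use the following case of Theorem 1.2 of Ref. [19].

*There is an absolute constant $C_0$ such that, for $n\ge2$, the Cayley graph of $\mathrm{Sp}$ with respect to any generating set containing a transvection has diameter at most $d=n^{C_0}$.*

The group $\mathrm{Sp}$ acts transitively on $V\setminus\{0\}$, and hence on real functions on this set. Write $|f|$ for the Euclidean norm of such a function. One step of the walk in Lemma A.2 acts by the orthogonal projection $(1+\tau_h)/2$.

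The next lemma does not depend on the length of the sequence, which is what allows arbitrary insertions. Its proof uses random subproducts, a tool from computational group theory [20].

**Lemma A.5.** *Let $\tau_1,\dots,\tau_\ell$ be transvections that generate $\mathrm{Sp}$. If $f$ has sum zero and $|f|=1$, then*
$$\left|\frac{1+\tau_\ell}2\cdots\frac{1+\tau_1}2\,f\right|^2\le1-\frac1{8n^2d^2}.$$

*Proof.* Let $\pi_t=\tau_t^{b_t}\cdots\tau_1^{b_1}$ with independent fair bits, and put $f_t=\mathbb E\,\pi_tf$. The left-hand side is $|f_\ell|^2$, which we write as $1-\eta$.

The norms $|f_t|$ do not increase with $t$, so
$$\mathbb E|\pi_tf-f_t|^2=1-|f_t|^2\le\eta .$$
Since $\tau_tf_t=f_t$, the transvection $\sigma_t=\pi_t^{-1}\tau_t\pi_t$ satisfies
$$\mathbb E|\sigma_tf-f|^2=\mathbb E|(\tau_t-1)(\pi_tf-f_t)|^2\le4\eta .$$

Let $H_t$ be the group generated by $\tau_1,\dots,\tau_t$, and let $\mathcal I=\{t:H_t\ne H_{t-1}\}$. Then $|\mathcal I|\le\log_2|\mathrm{Sp}|\le4n^2$. We have $\sigma_t=\pi_{t-1}^{-1}\tau_t\pi_{t-1}$ with $\pi_{t-1}\in H_{t-1}$, so $H_{t-1}$ and $\sigma_t$ generate $H_t$. Thus $\{\sigma_t:t\in\mathcal I\}$ generates $\mathrm{Sp}$ for every value of the bits.

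Choose bits for which $\sum_{t\in\mathcal I}|\sigma_tf-f|^2\le16n^2\eta$. The diameter bound and the triangle inequality give
$$|gf-f|^2\le16n^2d^2\eta\qquad\text{for all } g\in\mathrm{Sp}.$$
By transitivity, the average of $gf$ over the group is zero. The average of the left-hand side is therefore 2, and $\eta\ge1/(8n^2d^2)$. ∎

The quarter turns about $X_q$, $Z_q$ and $Z_qZ_{q+1}$ generate the Clifford group. The transvections of one block thus generate $\mathrm{Sp}$, and they still do after any insertion.

Suppose there are at least $24n^3d^2$ blocks. Let $\nu$ be the final distribution of the walk, and let $\nu_0$ be the uniform distribution on $V\setminus\{0\}$. Applying Lemma A.5 to each block gives $|\nu-\nu_0|\le e^{-3n/2}$.

The function $p(v)=\mathrm{tr}(\rho v)^2$ satisfies $0\le p\le1$ and $\sum_{v\ne0}p(v)\le2^n-1$. Hence $|p|\le2^{n/2}$. By Lemma A.2,
$$\operatorname{Var}[L]\le\sum_{v\ne0}\nu(v)p(v)\le\frac1{2^n+1}+2^{n/2}e^{-3n/2}\le2^{1-n}.$$
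Since $24n^3d^2\le n^C$ for a suitable constant $C$, the theorem follows. ∎
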